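# A Short Proof of the Query Bound for Eliciting Generalized Gini Weights in the Multiagent Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the procedure of Bourdache and Perny (2019) for selecting a fair knapsack while learning, by bisection, the weights of a generalized Gini function from a Decision Maker who answers without error. For $n$ agents, $p$ items and item utilities in $[0,M]$, their main theorem states that $n\lceil\log_2(1/\delta)\rceil$ comparisons bring the minimax regret down to $\delta npM$, for every $\delta\in(0,1]$. We give a simpler proof: once the unknown weights are rounded down, the regret is bounded by a single chain of three inequalities. The proof is self-contained and gives the theorem with $n-1$ in place of $n$ in the query count. A separate complement sharpens the count for $n\ge2$ and $\delta<1/2$.

## 1 Introduction

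When several agents share the benefit of a set of items, choosing this set requires a compromise between total satisfaction and equality. Generalized Gini functions (Weymark 1981) express the compromise as a weighted sum of the sorted individual utilities, in which worse-off agents count more. A Decision Maker (DM) can rarely state the weights, but she can compare utility vectors. This raises the question of how many comparisons are needed before a good solution can be recommended.

Bourdache and Perny (2019) answer it for a strategy, called S2, that keeps an interval for each weight and repeatedly halves a longest one. Their Proposition 4, the theoretical result announced in their abstract, concerns $n$ agents, $p$ items and utilities in $[0,M]$. It states that, for any $\delta\in(0,1]$, S2 reaches a minimax regret of at most $\delta npM$ within $n\lceil\log_2(1/\delta)\rceil$ queries.

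Their proof measures errors from an arbitrary admissible weight vector. These errors can have either sign, so they are tracked on two solutions at once and then separated by sign. The purpose of this note is to remove that calculation. We measure errors from the lower endpoints of the intervals. Every solution is then underestimated, by a bounded amount, and the theorem follows at once.

Section 2 defines the knapsack problem, and Section 3 discusses earlier work and the origin of the ideas. Section 4 describes the elicitation procedure. Section 5 contains the whole proof of the theorem. Section 6, which that proof does not need, examines how much slack the bound has.

## 2 The Multiagent Knapsack Problem with a Gini Objective

There are $n$ agents, $p\ge1$ items and a capacity $W>0$. Item $k$ has a weight $w_k>0$ and gives agent $i$ a utility $u_k^i\in[0,M]$, where $M>0$. A set $S$ of items is feasible if $\sum_{k\in S}w_k\le W$. Its utility vector $x$ has components $x_i=\sum_{k\in S}u_k^i$. The utility vectors of feasible sets form a finite nonempty set

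$$X\subseteq[0,pM]^n .$$

This is the only property of the knapsack problem used in our upper bounds.

Write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted components of $x$. For any $\alpha\in\mathbb R^n$, let

$$f_\alpha(x)=\sum_{i=1}^n\alpha_i\,x_{(i)} .$$

The normalized generalized Gini functions are those whose weights belong to

$$A_0=\{\alpha\in\mathbb R^n : 1=\alpha_1\ge\alpha_2\ge\dots\ge\alpha_n\ge0\}.$$

The DM compares vectors according to $f_\beta$, for an unknown $\beta\in A_0$.

## 3 Related Work

The procedure and the theorem are due to Bourdache and Perny (2019), and theirs is the only earlier proof of the theorem that we know. We keep their count of bisections and replace their regret estimate.

The closest earlier analysis is that of Boutilier et al. (2006). For graphical utility models with interval parameters, they study the strategy of halving the largest gap, and control minimax regret through the spread between upper and lower utility values. Our proof carries this principle over to Gini weights. The chain of inequalities that we use is the classical rounding argument behind approximation schemes for the knapsack problem (Ibarra and Kim 1975), with rank weights rounded down instead of item profits. Section 6 uses a solution that is optimal at the interval midpoints, a standard device in minimax regret optimization (Kasperski and Zieliński 2006). We claim none of these ideas as new, only their use in shortening and sharpening this analysis.

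Later work addresses neighbouring questions. Benabbou, Leroy, and Lust (2023) bound the number of queries of a regret-based genetic heuristic. Ge, Juba, and Vorobeychik (2024) and Zilberstein et al. (2026) bound the number of comparisons needed to approximate the weight vector of a linear utility function. No result cited in this section is used in the proofs below.

## 4 Elicitation of the Weights by Bisection

Let $A\subseteq A_0$ be the set of weight vectors compatible with the answers received so far. The max regret of $x\in X$ and the minimax regret are

$$\mathrm{MR}(x)=\max_{y\in X}\max_{\alpha\in A}\{f_\alpha(y)-f_\alpha(x)\},\qquad \mathrm{MMR}=\min_{x\in X}\mathrm{MR}(x).$$

**Queries.** Fix $c\in(0,M]$. Given $i\ge2$ and $\lambda\in(0,1)$, put $b=\lambda c/(1+\lambda)$. The query $Q(i,\lambda)$ asks the DM to compare

$$v=(0,\underbrace{b,\dots,b}_{i-2},\underbrace{c,\dots,c}_{n-i+1})\quad\text{and}\quad v'=(\underbrace{b,\dots,b}_{i},\underbrace{c,\dots,c}_{n-i}).$$

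Both vectors are sorted, and they differ only in positions $1$ and $i$. For $\alpha\in A_0$ we therefore have

$$f_\alpha(v)-f_\alpha(v')=(c-b)\alpha_i-b=\frac{c}{1+\lambda}(\alpha_i-\lambda).$$

The answer thus adds either $\alpha_i\ge\lambda$ or $\alpha_i\le\lambda$ to the definition of $A$. Indifference may be recorded as either answer.

**Algorithm 1** (Bourdache and Perny 2019, with strategy S2 and threshold $\Delta$).

1. Set $A=A_0$, $I_1=\{1\}$ and $I_2=\dots=I_n=[0,1]$.
2. While $\mathrm{MMR}>\Delta$: choose a longest interval $I_i$, ask $Q(i,\lambda)$ at its midpoint $\lambda$, restrict $A$ accordingly, and replace $I_i$ by the half indicated by the answer.
3. Return a solution minimizing $\mathrm{MR}$.

We write $I_i=[l_i,h_i]$ and $l=(l_1,\dots,l_n)$. By construction, $\alpha_i\in I_i$ for all $\alpha\in A$ and all $i$.

The original pseudocode makes its first stopping test after the first query. We make it before, as the theorem requires at $\delta=1$, where it allows no query. For $\delta<1$ the next section covers both orders.

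## 5 Bounding the Number of Queries

**Proposition 1.** *For every $\delta\in(0,1]$, Algorithm 1 with $\Delta=\delta npM$ stops after at most $(n-1)\lceil\log_2(1/\delta)\rceil$ queries, and hence after at most $n\lceil\log_2(1/\delta)\rceil$.*

*Proof.* Suppose that a query is about to halve an interval of length $d$. No interval is longer, so rounding any $\alpha\in A$ down to $l$ lowers the value of each solution by an amount between $0$ and $dnpM$. Let $\hat x$ maximize $f_l$ over $X$. Then, for all $y\in X$ and $\alpha\in A$,

$$f_\alpha(y)-dnpM\;\le\;f_l(y)\;\le\;f_l(\hat x)\;\le\;f_\alpha(\hat x).$$

Thus $\mathrm{MMR}\le dnpM$, and since the algorithm has not stopped, $d>\delta$. So an interval is halved only while it is longer than $\delta$, which happens at most $\lceil\log_2(1/\delta)\rceil$ times to each of $I_2,\dots,I_n$. □

If $\delta<1$ and the first query is asked without a test, that query halves an interval of length $1>\delta$, so the count is unchanged. The proof also holds for any tie-breaking rule, and if the intervals are further tightened using $\alpha_i\ge\alpha_{i+1}$. It does not require $l\in A$, since $l$ serves only to select $\hat x$.

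**Comparison with the original proof.** Bourdache and Perny take an arbitrary $\alpha'\in A$ and an $f_{\alpha'}$-optimal solution $x'$. They add $f_{\alpha'}(x')-f_{\alpha'}(y)$ to the regret and regroup the result into two error sums, one for each solution. They then split the indices according to the sign of $\alpha_i-\alpha'_i$, bound the two parts, and discard the added term. The split is there because bounding the two error sums separately would give $2\Delta$.

None of these manipulations is needed at $l$. The rounding error on the recommended solution is always favourable, so its size never has to be estimated.

## 6 A Complement on the Worst Case

At the price of a two-sided estimate like the original one, the midpoints give a better count, and this count is attained.

Throughout this section $n\ge2$, and Algorithm 1 is run exactly as written in Section 4. It then proceeds in rounds of $n-1$ queries, each round halving each of $I_2,\dots,I_n$ once. The total length $L=\sum_i(h_i-l_i)$ therefore depends only on the number of queries asked. Put

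$$K=\lceil\log_2(1/\delta)\rceil,\qquad T=(n-1)(K-1)-1 .$$

**Proposition 2.** *Let $n\ge2$. At every step, $\mathrm{MMR}\le pML/2$. If $0<\delta<1/2$, Algorithm 1 with $\Delta=\delta npM$ asks at most $T$ queries.*

*Proof.* Let $m_i$ be the midpoint of $I_i$, and let $\hat x$ maximize $f_m$ over $X$. For $y\in X$ and $\alpha\in A$, the inequality $f_m(y)\le f_m(\hat x)$ gives

$$f_\alpha(y)-f_\alpha(\hat x)\le\sum_{i=1}^n(\alpha_i-m_i)\,(y_{(i)}-\hat x_{(i)})\le\sum_{i=1}^n\frac{h_i-l_i}{2}\,pM=\frac{pML}{2}.$$

If $\delta<1/2$, then $K\ge2$. After $T$ queries, one interval has length $2^{2-K}$ and $n-2$ intervals have length $2^{1-K}$. Hence $L=2n\,2^{-K}\le2n\delta$, and $\mathrm{MMR}\le\Delta$. □

**Proposition 3.** *Let $n\ge2$, $p\ge2n+3$ and $\delta=2^{-K}\le1/(np+1)$. Suppose that ties between longest intervals are broken in favour of the largest index. Then there are an instance with $n$ agents and $p$ items, and a DM, for which Algorithm 1 with $\Delta=\delta npM$ asks exactly $T$ queries.*

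*Proof.* Take $M=1$, $W=p-1$ and $a=(np+1)\delta$, so that $\Delta<a\le1$. One item has weight $p-1$ and utility $a$ for every agent. Each of the other $p-1$ items has weight $1$, utility $0$ for agent 1 and utility $1$ for all other agents. Thus $X$ consists of $e=(a,\dots,a)$ and the vectors $y^j=(0,j,\dots,j)$ for $0\le j\le p-1$.

Let the DM have weights $\beta=(1,0,\dots,0)$. Every answer selects the lower half of an interval, so $I_i=[0,h_i]$ for $i\ge2$. The tie-breaking rule keeps $h_2\ge\dots\ge h_n$. Consequently $A$ always contains both $\beta$ and $h=(1,h_2,\dots,h_n)$.

After $T$ queries we would have $L=2n\delta$, and the last of them would halve an interval of length at least $4\delta$. After fewer than $T$ queries we therefore have $L\ge2(n+1)\delta$. At such a step,

$$\mathrm{MR}(y^j)\ge f_\beta(e)-f_\beta(y^j)=a>\Delta\qquad\text{for all } j,$$

and

$$\begin{aligned}\mathrm{MR}(e)&\ge f_h(y^{p-1})-f_h(e)=(p-1-a)L-a\\&\ge2(p-2)(n+1)\delta-(np+1)\delta\\&=\Delta+(2p-4n-5)\delta>\Delta .\end{aligned}$$

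The algorithm cannot stop before $T$ queries, and by Proposition 2 it stops then. □

**Example 1.** Bourdache and Perny illustrate their theorem with $n=10$, $p=50$, $M=20$ and $\delta=0.05$, where it guarantees at most 50 queries. Proposition 1 gives 45, and the count $T$ is 35. The regret estimate of Proposition 2 shows that 29 queries suffice. At that point seven intervals have length $1/8$ and two have length $1/16$, so $L=1$ and $\mathrm{MMR}\le500=\Delta$.

## 7 Conclusion

The query bound of Bourdache and Perny follows from one observation: rounding the weights down underestimates every solution, and never by much. The regret estimate uses only that the objective is linear in its parameters with bounded nonnegative coefficients. Proposition 1 therefore holds for any finite nonempty set $X\subseteq[0,pM]^n$, whether or not it comes from a knapsack problem. The lower bound of Proposition 3 concerns S2 alone, for the stated parameters and tie-breaking rule, and does not exclude that other strategies need fewer queries.

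## References

Benabbou, N.; Leroy, C.; and Lust, T. 2023. RIGA: A regret-based interactive genetic algorithm. *arXiv:2311.06063*.

Bourdache, N., and Perny, P. 2019. Active preference learning based on generalized Gini functions: Application to the multiagent knapsack problem. In *Proceedings of AAAI-19*. doi:10.1609/aaai.v33i01.33017741.

Boutilier, C.; Patrascu, R.; Poupart, P.; and Schuurmans, D. 2006. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence* 170(8–9):686–713.

Ge, L.; Juba, B.; and Vorobeychik, Y. 2024. Learning linear utility functions from pairwise comparison queries. arXiv preprint.

Ibarra, O. H., and Kim, C. E. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22(4):463–468.

Kasperski, A., and Zieliński, P. 2006. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters* 97(5):177–180.

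Weymark, J. A. 1981. Generalized Gini inequality indices. *Mathematical Social Sciences* 1(4):409–430.

Zilberstein, I.; Anagnostides, I.; Sollie, Z. W.; Kilic, A.; and Sandholm, T. 2026. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. *arXiv:2608.28620*.
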